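# The Exact Recovery Time of Stochastic Point Location in Informative Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Stochastic Point Location (SPL) problem, a Learning Mechanism seeks a point of $[0,1)$ using left/right responses, each independently correct with probability $p$. The Hierarchical Stochastic Searching on the Line (HSSL) scheme of Yazidi et al. is asymptotically optimal when $p$ exceeds the golden ratio conjugate. We give a sharp guarantee for every fixed $p\in(1/2,1)$, as the resolution $N$ grows.

Suppose that the stationary $s$-th moment of the error must be $O(N^{-s})$, and that the point jumps by at most $N^{\beta-1}$, with $0<\beta\le1$, while $p$ changes to $p'\in(1/2,1)$. The best time-invariant finite-state mechanism then relocates the point in $(\beta+o(1))\log_2N/\rho_s(p,p')$ queries, for an explicit rate $\rho_s$. The lower bound allows any number of states and full knowledge of $p$ and $p'$. One deterministic scheme with $O(N\log^5N)$ states attains it without knowing $p$, $p'$ or $\beta$.

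A version with $(1+o(1))N$ states is asymptotically as accurate as Oommen's walk for every $p\in(1/2,1)$. It recovers from an arbitrary state in $(1+s+o(1))\log_2N/(1-H(p))$ queries, where $H$ is the binary entropy. Among mechanisms that meet the moment bound for all such $p$, the factor $1+s$ is optimal.

**Keywords:** Stochastic Point Location, Learning Automata, Controlled Random Walk, Noisy Binary Search.

## 1 Introduction

A Learning Mechanism (LM) for the SPL problem repeatedly asks an Environment on which side of a chosen point an unknown $\lambda^*$ lies. Some of the responses are false, and the LM is not told when $\lambda^*$ moves. It must therefore stay close to $\lambda^*$ while nothing changes, and relocate quickly when something does. These demands conflict, because responses that announce a real change can also arise from noise.

Oommen's Random Walk (RW) on a grid of spacing $1/N$ [11] has stationary error of order $1/N$ for every $p>1/2$. It needs order $N$ steps to cross the interval. Yazidi, Granmo, Oommen and Goodwin [14,15] accelerated it by moving the walk onto a binary tree of intervals. Their main theorem states that $\lim_N\lim_nE[\lambda(n)]=\lambda^*$ if $p>(\sqrt5-1)/2$.

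That statement excludes a range of informative Environments, and it does not say how much speed is compatible with a given accuracy. In this paper we remove the restriction on $p$ and determine the optimal speed, including its leading constant.

Informally, our LM runs Oommen's RW inside a short window. When pushed out, it follows two nodes of the tree. One represents the old location and climbs towards the root, while the other descends towards the new location. Every bit learned about the new location replaces a bit of the old one, so almost no extra memory is needed. The descent uses off-centre queries, so that the responses which locate the new point also refute the old one.

## 2 Related Work

Besides [11,14,15], the SPL literature includes schemes that permanently prune the interval [12], and a symmetrical HSSL due to Zhang et al. [16]. Both also address deceptive Environments ($p<1/2$), which we do not treat.

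A single search for a fixed point is well understood. Feige et al. [6] used a backtracking walk on a tree to obtain $O(\log N)$ queries. The optimal leading term is $\log_2N/(1-H(p))$. It goes back to Horstein [9] and Burnashev and Zigangirov [3]; see also [1,5]. These searches have a known starting time and no stationary error to control.

Time-invariant finite-memory inference was initiated by Hellman and Cover [8] and is surveyed in [2]. The conflict between false alarms and detection delay is classical in change detection [10].

The closest information-theoretic result is that of Chandar, Tchamkerten and Tse [4], on sending a message at a time unknown to the receiver. Our rate (1) is their asynchronous capacity formula, specialized to a binary symmetric channel with unit costs. The counting in our lower bound is of the same kind as theirs. Their setting has a sender who chooses codewords freely and a receiver with unrestricted memory. We show that the formula also governs SPL, where only comparisons are available, memory is nearly minimal, and $p$ is unknown. Our Lemma 1 combines posterior matching [9,13] with Feinstein's greedy construction of codes [7].

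### 2.1 Contributions

- We give a deterministic scheme with $(1+o(1))N$ states that is asymptotically optimal for all $p\in(1/2,1)$. It keeps the accuracy of the RW of [11] and recovers from any state in logarithmic time (Theorem 1).
- We give a self-tuning version whose recovery time adapts to the size of the jump and to the old and new values of $p$ (Theorem 2).
- We prove that, under the same moment requirement, these times are optimal to leading order among all time-invariant finite-state LMs (Theorem 3).

## 3 Merging Hierarchical Search and Change Detection

### 3.1 Definitions

Logarithms are binary, $\ell=\log N$, and $\mathrm{KL}$ denotes binary relative entropy. We write $q=1-p$, $r=q/p$, $\varepsilon=p-q$ and $C(p)=1-H(p)$. We fix $s>0$ and $\delta\in(0,1)$. Asymptotic notation refers to $N\to\infty$. It is uniform in the targets and the initial state, with the other parameters fixed.

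**Environment:** An Environment has an effectiveness $p\in(1/2,1)$ and a target $\lambda^*\in[0,1)$. The true response to a query $x$ is $\mathsf L$ if $\lambda^*<x$, and $\mathsf R$ otherwise. Each response is independently true with probability $p$.

**Learning Mechanism:** An LM has finitely many states. Each state specifies a query in $(0,1]$ and an estimate in $[0,1]$. The next state depends on the present state and the response through a fixed, possibly randomized, rule. The estimate after $n$ queries is $\lambda(n)$. HSSL is an LM that spends three steps on each move.

For convenience we shall also use queries outside $(0,1]$. They are simulated by querying 1, with the responses interchanged if $x\le0$. Estimates outside $[0,1]$ are clipped, which can only reduce the error.

**Accuracy:** A family of LMs indexed by $N$ is *$s$-accurate at $p$* if
$$E|\lambda(\infty)-\lambda^*|^s\le N^{-s+o(1)}$$
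for all targets and all stationary distributions. Here $\lambda(\infty)$ is the estimate under such a distribution. Our benchmark is
$$c_s(p)=\sup_{0\le u<1}\frac{1-r}{2}\sum_{i\ge0}r^i\big[(i+u)^s+(i+1-u)^s\big].$$
The worst-case stationary $s$-th moment of Oommen's RW on an unbounded grid is $c_s(p)N^{-s}$.

**Recovery Times:** Let $T_N(p')$ be the least $n$ such that, at effectiveness $p'$,
$$\Pr\big(|\lambda(t)-\lambda^*|\le\ell/N\big)\ge1-\delta\quad\text{for all }t\ge n,$$
for every target and every initial state.

For $0<\beta\le1$, define $T_N(p\to p',\beta)$ in the same way, except that the initial state is drawn from a stationary distribution of an earlier Environment $(p,\lambda^\circ)$. The requirement must hold for all such distributions and all targets with $|\lambda^\circ-\lambda^*|\le N^{\beta-1}$. The switching experiments of [14] correspond to $p=p'$ and $\beta=1$.

**Rate:** For $\theta\in[1/2,1)$ and $p\in(1/2,1)$, put
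$$\rho_s(\theta,p)=\max_{0\le f\le1}\min\left\{H(f)-H(p),\ \frac{H(f)-H(p)+\mathrm{KL}(f\|\theta)}{1+s}\right\}.\tag{1}$$
This function is continuous, and taking $f=1/2$ shows that it is positive. The sum $H(f)+\mathrm{KL}(f\|\theta)$ is linear and non-increasing in $f$, so the maximum is attained in $(q,1/2]$. For $\theta=1/2$ that sum equals 1, and hence
$$\rho_s(1/2,p)=C(p)/(1+s).\tag{2}$$

### 3.2 Structure of the Search Space and Rules of the Scheme

Let $N$ be large, and let $m$ be the least odd integer with $m\ge\ell^{1/10}$. Set
$$b=m^2,\quad g=m^4,\quad V=m^5,\quad W=m^6,\quad K=\lceil N/W\rceil,\quad D=\lceil\log K\rceil.$$
Note that $W=o(\ell)$. We measure positions in units of $W/N$, so the target becomes $z=N\lambda^*/W\in[0,K)$. The scheme consults a *trust level* $\theta\in[1/2,1)$, intended as a lower bound on $p$.

**Windows:** For $0\le k<K$, window $k$ has the states $(k,i)$ with $-V<i<W+V$. Both the query and the estimate are $k+\bar\imath/W$, where $\bar\imath$ is $i$ clipped to $[0,W]$. The response $\mathsf R$ increases $i$ by one, and $\mathsf L$ decreases it by one. On reaching $-V$ or $W+V$, the LM leaves the window and begins a *round*.

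A round ends by *landing* in some state $(k',0)$. Window $\lfloor z\rfloor$ is the *correct* window, and its states with $0\le i\le W$ are called *home*.

**Hierarchy:** A node of height $h\ge0$ is an interval $[j2^h,(j+1)2^h)$ with $j\in\mathbb Z$. For $0\le a<K$, let
$$[a]_h=2^h\lfloor a/2^h\rfloor,\qquad U_h=\big[\,[a]_h-2^h,\ [a]_h+2\cdot2^h\big).$$
The intervals $U_h$ increase with $h$, and $U_D\supset[0,K)$. Split $U_g$ into three nodes of height $g$. For $g\le h<D$, split $U_{h+1}\setminus U_h$ into three nodes of height $h$. The resulting partition $\mathcal P(a)$ of $U_D$ has the following property.

> **(P)** A member of height $h$ lies within distance $4\cdot2^h$ of $a$. If $h>g$, it lies on one side of $a$, at distance at least $2^h$.

**Votes and Calibrations:** A *vote* repeats one query $m$ times and takes the majority. A *calibration* queries the point $K$, where the true response is always $\mathsf L$, $m$ times. It returns the observed frequency $\hat p$ of $\mathsf L$.

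**Blocks:** A *block* is a deterministic decision tree acting on an interval divided into $M=2^b$ equal cells. It queries endpoints of cells, and then either names a cell or rejects. Its *error* is the largest probability, over targets in the interval, of failing to name the target's cell.

A block is *$\theta$-safe* if, for every effectiveness in $[\theta,1]$, it names a cell with probability at most $M^{-s}$ when the target lies to the left of the interval. Its mirror image has the same property for targets to the right.

Let $B(\theta,\hat p)$ be a $\theta$-safe block of least depth, subject to two conditions:

- its depth is at most $m^3$;
- its error is at most $2^{-m}$ at every effectiveness within $m^{-1/4}$ of $\hat p$.

If there is none, $B(\theta,\hat p)$ rejects at once. Thus it is $\theta$-safe even when $\hat p$ is badly wrong.

**Rounds:** On leaving window $k$, the LM keeps only the *anchor* $a=[k]_g$ and proceeds as follows.

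1. *Ranging.* It selects a member of $\mathcal P(a)$ by binary search among the members, deciding each comparison by a vote. This node is the *candidate*. Let $h$ be its initial height.
2. *Exchange.* While the candidate has height at least $g+b$, the LM performs a *stage*. It votes at both endpoints of the candidate, calibrates, and applies $B(\theta,\hat p)$ to the candidate. The block is mirrored if the candidate is to the left of $a$. The outcome is handled by Table 1.
3. *Finishing.* It discards the anchor and bisects the candidate by votes down to a node $[k',k'+1)$. It lands in window $k'$, with $k'$ clipped to $\{0,\dots,K-1\}$.

The estimate is the current anchor during Ranging and Exchange. During Finishing it is the left endpoint of the current node.

**Table 1.** Decisions in the $j$-th stage of a round

| Condition | Action |
|---|---|
| The votes do not place $z$ in the candidate | Land at once in the window indexed by the current anchor |
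| The block rejects | Land in the window indexed by the current anchor |
| The block names a cell | Make that cell the candidate, and replace the anchor by $[a]_{g+jb}$ |

The states of the LM are the configurations reachable from the windows under some sequence of responses. We call the scheme *Hierarchical Exchange Search* (HES), and we write HES$(p_0)$ when $\theta$ is the constant $p_0$.

**Self-Tuning:** In *self-tuning HES*, every $(m+1)$-th step is an *audit*. The main scheme pauses and keeps its estimate while the point $K$ is queried. After an *epoch* of $\lceil\ell^2\rceil$ audits, in which $\mathsf L$ had frequency $\bar p$, the LM sets
$$\theta=\max\{1/2,\ (\lfloor m\bar p\rfloor-1)/m\}$$
and restarts the count. A block already in progress is completed unchanged.

We can now state our results.

**Theorem 1.** *Let $s>0$ and $p_0\in[1/2,1)$. HES$(p_0)$ is deterministic and has $(1+o(1))N$ states. For every $p\in(p_0,1)$ and large $N$, it converges to a unique stationary distribution, and*
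$$\sup_{\lambda^*}E|\lambda(\infty)-\lambda^*|^s\le(c_s(p)+o(1))N^{-s}.$$
*For every $p'\in(1/2,1)$,*
$$T_N(p')\le(1+o(1))\frac{\log N}{\rho_s(p_0,p')}.$$
*In particular, HES$(1/2)$ satisfies $\lim_N\lim_nE[\lambda(n)]=\lambda^*$ for every $p\in(1/2,1)$.*

**Theorem 2.** *Self-tuning HES is deterministic, depends only on $N$ and $s$, and has $O(N\log^5N)$ states. For every $p\in(1/2,1)$, its stationary $s$-th moment of error is $O(N^{-s})$. For all $p,p'\in(1/2,1)$ and $\beta\in(0,1]$,*
$$T_N(p\to p',\beta)\le(\beta+o(1))\frac{\log N}{\rho_s(p,p')},\qquad T_N(p')\le(1+s+o(1))\frac{\log N}{C(p')}.$$

**Theorem 3.** *Let $p,p'\in(1/2,1)$ and $\beta\in(0,1]$. Every family of LMs that is $s$-accurate at $p$, whatever its number of states, satisfies*
$$T_N(p\to p',\beta)\ge(\beta-o(1))\frac{\log N}{\rho_s(p,p')}.$$
*If a family is $s$-accurate at every $p\in(p_0,1)$, where $p_0\in[1/2,1)$, then*
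$$T_N(p')\ge(1-o(1))\frac{\log N}{\rho_s(p_0,p')}.$$
*Thus all the time bounds of Theorems 1 and 2 are asymptotic equalities.*

### 3.3 Analysis of the Scheme

We first show that short safe blocks exist.

**Lemma 1.** *Let $\theta\in[1/2,1)$, $p\in(1/2,1)$ and $\tau>1/\rho_s(\theta,p)$. There are $\gamma,\kappa>0$ such that, for all large $b$, some $\theta$-safe block of depth $n=\lceil\tau b\rceil$ has error at most $2^{-\gamma b}$ at every effectiveness within $\kappa$ of $p$.*

*Proof.* By continuity, choose $f\in(q,1/2)$ such that $I=H(f)-H(p)$ satisfies
$$\tau I>1,\qquad\tau\big(I+\mathrm{KL}(f\|\theta)\big)>1+s.\tag{3}$$
Define $\alpha\in(0,1/2)$ by $f=\alpha p+(1-\alpha)q$.

*An auxiliary search.* Let a target be uniform on $[0,1)$, at effectiveness $p$. Make $n$ queries, each at the $\alpha$-quantile of the current posterior distribution. A response string $y$ determines all the queries.

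Let $|y|$ be the number of letters $\mathsf L$ in $y$, and let $\nu(x,y)$ be the number of responses that are false for the target $x$. For fixed $x$, strings correspond bijectively to patterns of false responses, and
$$P_x(y)=p^{\,n-\nu(x,y)}q^{\,\nu(x,y)}.$$
For the uniform target, each response is $\mathsf L$ with conditional probability $f$. Therefore
$$Q(y):=\int_0^1P_x(y)\,dx=f^{|y|}(1-f)^{n-|y|}.$$

For a small $\eta\in(0,1/2-f)$, let $A_x$ consist of the strings for which $|y|$ is within $\eta n$ of $fn$ and $\nu(x,y)$ is within $\eta n$ of $qn$. Hoeffding's inequality gives
$$\int_0^1P_x(A_x)\,dx\ge1-4e^{-2\eta^2n}.$$
On $A_x$ we have $P_x(y)=2^{-n(H(p)+O(\eta))}$ and $Q(y)=2^{-n(H(f)+O(\eta))}$. Consequently,
$$|A_x|\le2^{n(H(p)+O(\eta))},\qquad Q(A_x)\le\chi:=2^{-n(I-O(\eta))}.$$

*Choosing representatives.* Put $\zeta=4e^{-2\eta^2n}+M\chi$. By (3), this is exponentially small in $b$ if $\eta$ is small enough.

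Suppose that fewer than $M$ points have been chosen, and let $F$ be the union of their sets $A_x$. Then $Q(F)\le M\chi$, so
$$\int_0^1P_x(A_x\setminus F)\,dx\ge1-\zeta.$$
Choose a point $x$ with $P_x(A_x\setminus F)\ge1-\zeta$, and give it the decoding set $A_x\setminus F$. This set is nonempty, so the point is new. We obtain $M$ points with disjoint decoding sets, and relabel them as $x_1<\dots<x_M$.

*The block.* The block simulates the auxiliary search. In place of a query $x$, it queries the right endpoint of cell number $\#\{i:x_i<x\}$. If this number is zero, it queries the left endpoint of the whole interval. A target in cell $i$ then produces the law $P_{x_i}$.

The block names cell $i$ on the decoding set of $x_i$, and rejects on all other strings. Its error at $p$ is at most $\zeta$. Changing $p$ by at most $\kappa$ multiplies the probability of any string by at most $(1+\kappa/q)^n$. For small $\kappa$, the error thus remains exponentially small.

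*Safety.* Suppose that the target lies to the left, at effectiveness $u\ge\theta$. A string then has probability $u^{|y|}(1-u)^{n-|y|}$. Every accepted string has $|y|\le n/2$, so this expression is largest at $u=\theta$. The probability of naming a cell is therefore at most
$$M\,2^{n(H(p)+O(\eta))}\,2^{-n(H(f)+\mathrm{KL}(f\|\theta)-O(\eta))}.$$
By (3), this is at most $M^{-s}$ for small $\eta$. ∎

The next three lemmas concern the main scheme, without audits, at effectiveness $p$. The trust level may follow any deterministic sequence in time.

**Lemma 2.** *From a window state that is not home, the expected time to reach home or begin a round is at most $(W+2V)/\varepsilon$. From home, the probability of leaving the correct window within $t$ steps is at most $tr^V$.*

*Proof.* In the first situation all the true responses point the same way until one of the two events occurs. The position has drift $\varepsilon$ in that direction, and optional stopping gives the bound.

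In the correct window, the true response is $\mathsf L$ for $i\ge W$ and $\mathsf R$ for $i\le0$. After its last visit to $\{0,W\}$, a departing walk must travel distance $V$ against the drift. For each possible time of that visit, the gambler's ruin formula bounds the probability by $r^V$. ∎

**Lemma 3.** *Suppose that the trust levels are at least $\theta_0\in[1/2,1)$, and let $\tau>1/\rho_s(\theta_0,p)$.*

*(a) A round begun from window $k$ lands in the correct window within $\tau\log(2+|k-z|)+o(\ell)$ steps, with probability at least $1-\xi$, where $\xi=o(1)$. Every round lasts $O(\ell m)$ steps.*

*(b) With probability $1-o(1)$, the LM reaches home within $\tau\log(2+|k-z|)+o(\ell)$ steps from a state of window $k$. From an arbitrary state, it does so within $\tau\ell+o(\ell)$ steps.*

*Proof.* A vote is wrong with probability at most $e^{-\varepsilon^2m/2}$. A calibration misses $p$ by more than $m^{-1/4}$ with probability at most $2e^{-2\sqrt m}$.

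Suppose that a calibration does not miss. A $\theta_0$-safe block is also $\theta$-safe for $\theta\ge\theta_0$. For large $N$, the block of Lemma 1 therefore qualifies in the definition of $B(\theta,\hat p)$. Hence $B(\theta,\hat p)$ has depth at most $\lceil\tau b\rceil$. On a candidate containing $z$, it fails with probability at most $2^{-m}$.

Call these three kinds of failure *faults*. A round contains $O(\ell)$ votes, calibrations and blocks, so it has a fault with probability $o(1)$.

(a) Without faults, every candidate contains $z$ and the landing is correct. By (P), either $h=g$ or $2^h\le|a-z|\le|k-z|+2^g$. In both cases $h\le g+\log(2+|k-z|)$. The duration is at most
$$O(m\log\ell)+\frac hb\big(\lceil\tau b\rceil+3m\big)+(g+b)m=\tau h+o(\ell).$$
With or without faults, there are at most $D/b$ stages, each of at most $m^3+3m$ steps. This gives the bound $O(\ell m)$.

(b) From a window state, Lemma 2 and Markov's inequality show that, with probability $1-o(1)$, the LM reaches home or begins a round within $\sqrt{\ell W}=o(\ell)$ steps. Part (a) then applies.

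From a state inside a round, the current Ranging, stage or Finishing ends within $O(m^5)$ steps. If the LM has landed, we are in the previous case. Otherwise it holds a candidate, and with probability $1-o(1)$ the rest of the round has no fault.

If the candidate contains $z$, the LM then reaches home within $\tau D+o(\ell)$ steps. If it does not, either the next two votes end the round or Finishing does. This takes $O(m^5)$ steps and leads to the previous case. ∎

**Lemma 4.** *Suppose that the trust levels are at most $p$. Uniformly in $n$, the target and the initial state,*
$$E\sum_{t<n}|N\lambda(t)-N\lambda^*|^s\le(c_s(p)+o(1))\,n+N^{s+1}.$$
*Moreover, the expected number of times $t<n$ spent outside the correct window is at most $o(1)\,n+N$.*

*Proof.* Call the summand the *cost* of a step. Divide time into *stays* in the correct window, the *excursions* that follow them, and an initial segment preceding the first stay. The estimates below hold conditionally on the past.

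*Step 1: one round.* Let a round begin from window $k$, and put $d=|k-z|$. Let $Y$ be the largest distance from $z$ of an estimate in the round, including the estimate at the landing.

If $2^h\le|a-z|$, all these estimates lie within $4\cdot2^h$ of $a$, by (P). Hence $Y\le5|a-z|$.

Suppose instead that $2^h>|a-z|$, and let $j$ be the number of blocks that name a cell. Blocks are run only if $h>g$. In that case (P) places $z$ outside the candidate, on the side where $a$ lies. By safety, $\Pr(j\ge i)\le2^{-sbi}$. Since $j\le D$, it follows that
$$E\,2^{sbj}\le D+1.$$
All the anchors lie within $2^{g+jb}$ of $a$. If Finishing is reached, then $h<g+(j+1)b$. So in this case
$$Y\le|a-z|+4\cdot2^{g+(j+1)b}.$$

Since $|a-z|\le d+2^g$, the two cases together give
$$Y^s\le10^sd^s+Z,\qquad Z\ge0,\qquad EZ\le G=2^{O(g)}.\tag{4}$$

*Step 2: one excursion.* Let $J_i$ indicate that the excursion has an $i$-th round. Let $d_i$ and $Y_i$ refer to that round, and put $u_i=E[J_id_i^s]$. We have $d_1<1$ and $d_{i+1}\le Y_i$.

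By Lemma 3(a) with $\theta_0=1/2$, a round fails to end the excursion with conditional probability at most $\xi$. Thus $EJ_i\le\xi^{i-1}$, and (4) yields
$$u_{i+1}\le10^s\xi\,u_i+G\xi^{i-1}.$$
For large $N$ we have $10^s\xi\le1/2$. Hence $\sum_iu_i=2^{O(g)}$, and another use of (4) gives $\sum_iE[J_iY_i^s]=2^{O(g)}$.

Round $i$ lasts $O(\ell m)$ steps. A subsequent visit to a wrong window has conditional mean length $O(W)$, by Lemma 2. Each of these steps costs at most $W^s(Y_i+1)^s$. So an excursion has expected cost $2^{O(g)}$ and expected length $O(\ell m)$.

The initial segment likewise has expected length $O(\ell m)$. Its expected cost is therefore $O(\ell mN^s)$.

*Step 3: one stay.* Put $w=W(z-\lfloor z\rfloor)$ and $i^*=\lfloor w\rfloor$. During a stay, the position $i$ follows the RW on $\mathbb Z$ that steps up with probability $p$ if $i\le w$, and with probability $q$ otherwise. A step costs at most $|i-w|^s$.

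By detailed balance, the stationary law of this RW gives mass $(1-r)r^j/2$ to each of $i^*-j$ and $i^*+1+j$, for $j\ge0$. The stationary mean of $|i-w|^s$ is thus at most $c_s(p)$. Also, the RW reaches $i^*$ from $i$ in mean time $|i-i^*|/\varepsilon$.

Let $\sigma$ be the length of the stay, truncated at time $n$. The part before the first visit to $i^*$ has expected cost $O(W^{s+1})$. Cover the rest by the cycles of the RW from $i^*$ to $i^*$ that start before $\sigma$. Their expected total length is at most $E\sigma+O(W)$.

Apply Wald's identity to the lengths of these cycles and to their sums of $|i-w|^s$. It follows that the stay has expected cost at most
$$c_s(p)\,E\sigma+O(W^{s+1}).$$

*Step 4: summation.* Let $t_0=\lfloor r^{-V}/2\rfloor=2^{\Omega(m^5)}$. Every stay except possibly the first begins at home. By Lemma 2, it then lasts at least $t_0$ steps with conditional probability at least $1/2$. At most $n/t_0+1$ stays of that length begin before time $n$. So the expected number of stays begun before time $n$ is at most $2n/t_0+3$.

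The total expected cost is consequently at most
$$c_s(p)\,n+(2n/t_0+3)\,2^{O(g)}+O(\ell mN^s).$$
Since $g=m^4$, we have $2^{O(g)}=o(t_0)$ and $2^{O(g)}=N^{o(1)}$. This proves the first claim. Summing the lengths of the excursions and of the initial segment proves the second. ∎

**Proof of Theorem 1.** We begin by counting states.

- The windows use $K(W+2V-1)=(1+o(1))N$ states.
- Ranging stores the anchor, two indices into $\mathcal P(a)$ and the counters of a vote. This takes $2^{D-g}\ell^{O(1)}$ states.
- After $j$ successful stages, the anchor has at most $2^{D-g-jb}$ values. As $g+jb\le h$, the anchor and $h$ determine $U_{h+1}$, which contains six nodes of height $h$. So the candidate has at most $6\cdot2^{jb}$ values. The history of a block has at most $2^{m^3+1}$ values. The remaining data ($h$, $j$, $\hat p$, the side and the counters) have $\ell^{O(1)}$ values. Exchange thus uses $2^{D-g+m^3}\ell^{O(1)}$ states.
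- Finishing stores one of $O(K)$ nodes and the counters of a vote. This takes $O(Km^2)$ states.

The last three quantities are $o(N)$.

By Lemma 3, the state $(\lfloor z\rfloor,0)$ is accessible from every state. It lies on a cycle of length 2. From it, the LM can also begin the same round after $V$ steps or after $W+V$ steps, and then return. Since $W$ is odd, the state is aperiodic. The chain therefore converges to a unique stationary distribution.

The moment bound follows from Lemma 4 on dividing by $n$ and letting $n\to\infty$. As the error is at most 1, the bound also implies $E[\lambda(\infty)]\to\lambda^*$.

Finally, let $\tau>1/\rho_s(p_0,p')$. By Lemmas 3(b) and 2, with probability $1-o(1)$ the LM reaches home by a time $n=\tau\ell+o(\ell)$ and then remains in the correct window for $\ell^2$ steps. In that window the error is at most $W/N\le\ell/N$. This gives the required probability at time $n$ from every state. The Markov property extends it to all later times. Now let $\tau\downarrow1/\rho_s(p_0,p')$. ∎

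**Proof of Theorem 2.** The audit clock, the audit count and $\theta$ multiply the number of states by $O(m^2\ell^4)=O(\ell^5)$. Recording the trust level of a block in progress affects only the factor $\ell^{O(1)}$ in the count for Exchange.

Condition on the initial state and on all the audit responses. The trust level then follows a deterministic sequence, and the other responses keep their law. So Lemmas 2–4 apply, with time stretched by the factor $1+1/m$. Since $\theta\ge1/2$ always, the last paragraph of the preceding proof and (2) give the bound on $T_N(p')$.

At effectiveness $p$, a complete epoch has $|\bar p-p|\le1/m$ except with probability at most $2e^{-2\ell^2/m^2}=N^{-\omega(1)}$. When this inequality holds,
$$p-3/m\le\theta\le p.\tag{5}$$

Start from any stationary distribution, wait for two epochs, and consider the next $\lceil N^{s+2}\rceil$ main steps with their audits. Except with probability $N^{-\omega(1)}$, (5) holds throughout. Each step costs at most $N^s$, so the exceptional event contributes $o(1)$ to the mean cost. The audits at most double the total cost, and the time spent outside the correct window.

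By Lemma 4 and stationarity, the $s$-th moment of the error is $O(N^{-s})$. For the same reason, with stationary probability $1-o(1)$, the LM is in the correct window and (5) holds.

Now let the Environment switch. The audit clock is a deterministic cycle, so it is uniform under any stationary distribution. With probability $1-o(1)$, therefore, $\theta$ is not updated during the next $O(\ell)$ steps.

Fix $\theta_0\in[1/2,p)$ and $\tau>1/\rho_s(\theta_0,p')$. By (5), we may assume that $\theta\ge\theta_0$ during those steps. The formerly correct window $k$ and the new target $z$ satisfy
$$\log(2+|k-z|)\le\beta\ell+O(1).$$
By Lemmas 3(b) and 2, with probability $1-o(1)$ the LM is in the new correct window from time $\tau\beta\ell+o(\ell)$ until time $\ell^2$. Later times are covered by the bound on $T_N(p')$. Let $\tau\downarrow1/\rho_s(\theta_0,p')$, and then let $\theta_0\uparrow p$. ∎

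### 3.4 Optimality of the Recovery Time

A fast LM must accept many short response strings as reasons to move far away. We show that these strings would also occur too often when the target has not moved.

**Proof of Theorem 3.** Fix $0<\tau<1/\rho_s(p,p')$, and put $n=\lfloor\tau\beta\ell\rfloor$ and $\Delta=N^{\beta-1}$. Suppose that $T_N(p\to p',\beta)\le n$ for infinitely many $N$, and consider those $N$.

Start the LM in a stationary distribution of the Environment $(p,0)$. Let $\omega$ comprise the initial state and all the internal randomness. Given $\omega$, a string $y\in\{\mathsf L,\mathsf R\}^n$ determines the queries and $\lambda(n)$. With $|y|$ again counting the letters $\mathsf L$, define
$$S_k=E_\omega\,\#\{y:\ |y|=k,\ \lambda(n)\ge\Delta/4\}.$$

Choose $\lfloor N\Delta/(6\ell)\rfloor=2^{\beta\ell-o(\ell)}$ new targets in $[\Delta/2,\Delta)$, spaced $3\ell/N$ apart. Their neighbourhoods of radius $\ell/N$ are disjoint and lie above $\Delta/4$.

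Consider one of these targets at effectiveness $p'$. With probability at least $1-\delta-o(1)$, the estimate $\lambda(n)$ lies in its neighbourhood and at least $(1-p')n-n^{2/3}$ responses are false. Given $\omega$, a string with that many false responses has probability at most $2^{-nH(p')+o(\ell)}$. On average over $\omega$, at least $2^{nH(p')-o(\ell)}$ strings therefore lead into this neighbourhood.

Sum over the targets, and note that $k$ takes only $n+1$ values. Some $k=fn$ satisfies
$$S_k\ge2^{\beta\ell+nH(p')-o(\ell)}.\tag{6}$$
Since $S_k\le\binom nk\le2^{nH(f)}$, we obtain
$$n\big(H(f)-H(p')\big)\ge\beta\ell-o(\ell).\tag{7}$$

Next, let the Environment remain $(p,0)$. Every true response is $\mathsf L$, so each string with $|y|=k$ has probability $2^{-n(H(f)+\mathrm{KL}(f\|p))}$, independently of $\omega$. The state at time $n$ is still stationary. By $s$-accuracy and Markov's inequality,
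$$S_k\,2^{-n(H(f)+\mathrm{KL}(f\|p))}\le\Pr\big(\lambda(n)\ge\Delta/4\big)\le2^{-s\beta\ell+o(\ell)}.$$
Together with (6), this gives
$$n\big(H(f)-H(p')+\mathrm{KL}(f\|p)\big)\ge(1+s)\beta\ell-o(\ell).\tag{8}$$

By (1), (7) and (8), we have $n\rho_s(p,p')\ge\beta\ell-o(\ell)$. This contradicts the choice of $\tau$ and proves the first assertion.

For the second, observe that $T_N(p')\ge T_N(p\to p',1)$ for every $p\in(p_0,1)$, and let $p\downarrow p_0$. ∎

## 4 Numerical Illustration

The first term in (1) equals the capacity only at $f=1/2$. Hence
$$\rho_s(p,p')=C(p')\iff\mathrm{KL}(1/2\|p)\ge s\,C(p').$$
This is exactly the condition under which an $s$-accurate LM can follow an unannounced switch as fast, to leading order, as an optimal search that is told when to start.

When only the target moves, so that $p=p'$, we can use the expansions
$$\mathrm{KL}(1/2\|p)\ln2=\sum_{k\ge1}\frac{\varepsilon^{2k}}{2k},\qquad C(p)\ln2=\sum_{k\ge1}\frac{\varepsilon^{2k}}{2k(2k-1)}.$$
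They show that the condition holds for all $p\in(1/2,1)$ if and only if $s\le1$. Controlling the mean absolute error thus costs no speed at leading order, whereas controlling the mean square error can.

Table 2 lists some values of the optimal constant. They are computed from (1) and (2), and are not simulation results.

**Table 2.** Optimal recovery time divided by $\log_2N$, as $N\to\infty$, for LMs that are $s$-accurate at every effectiveness in $(1/2,1)$. The switch columns have $p'=p$ and $\beta=1$.

| $p$ | Switch, $s=1$ | Switch, $s=2$ | Arbitrary state, $s=1$ | Arbitrary state, $s=2$ |
|---|---|---|---|---|
| 0.60 | 34.4 | 38.6 | 68.8 | 103 |
| 0.70 | 8.42 | 9.33 | 16.8 | 25.3 |
| 0.85 | 2.56 | 2.73 | 5.13 | 7.69 |
| 0.95 | 1.40 | 1.42 | 2.80 | 4.20 |

The first row lies below the golden ratio conjugate, outside the range of the theorem of [14].

## 5 Conclusions

For informative Environments with independent errors, we have determined the leading term of the optimal SPL recovery time. The result covers every moment order, every pair of effectiveness values in $(1/2,1)$, and jumps of every scale $N^{\beta-1}$ with $0<\beta\le1$. The schemes that attain it need no golden ratio condition, and one of them uses asymptotically no more states than the original RW.

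The results are asymptotic. The lower-order terms decay slowly, and the blocks are specified by exhaustive search, so we make no claim about performance at small $N$. We leave open whether the switching time of Theorem 2 can be attained, without knowledge of $p$, using the memory and keeping the accuracy of Theorem 1.

## References

1. Ben-Or, M., Hassidim, A.: The Bayesian learner is optimal for noisy binary search (and pretty good for quantum as well). FOCS (2008)
2. Berg, T., Ordentlich, O., Shayevitz, O.: Statistical inference with limited memory: a survey. arXiv:2312.15225
3. Burnashev, M.V., Zigangirov, K.Sh.: An interval estimation problem for controlled observations. Probl. Inf. Transm. 10 (1974)
4. Chandar, V., Tchamkerten, A., Tse, D.: Asynchronous capacity per unit cost. IEEE Trans. Inf. Theory 59 (2013)
5. Dereniowski, D., Łukasiewicz, A., Uznański, P.: Noisy (binary) searching: simple, fast and correct. arXiv:2107.05753
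6. Feige, U., Raghavan, P., Peleg, D., Upfal, E.: Computing with noisy information. SIAM J. Comput. 23 (1994)
7. Feinstein, A.: A new basic theorem of information theory. IRE Trans. Inf. Theory 4 (1954)
8. Hellman, M.E., Cover, T.M.: Learning with finite memory. Ann. Math. Statist. 41 (1970)
9. Horstein, M.: Sequential transmission using noiseless feedback. IEEE Trans. Inf. Theory 9 (1963)
10. Lorden, G.: Procedures for reacting to a change in distribution. Ann. Math. Statist. 42 (1971)
11. Oommen, B.J.: Stochastic searching on the line and its applications to parameter learning in nonlinear optimization. IEEE Trans. Syst. Man Cybern. B 27 (1997)
12. Oommen, B.J., Raghunath, G., Kuipers, B.: Parameter learning from stochastic teachers and stochastic compulsive liars. IEEE Trans. Syst. Man Cybern. B 36 (2006)
13. Shayevitz, O., Feder, M.: Optimal feedback communication via posterior matching. IEEE Trans. Inf. Theory 57 (2011)
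14. Yazidi, A., Granmo, O.-C., Oommen, B.J., Goodwin, M.: A hierarchical learning scheme for solving the stochastic point location problem. In: Advanced Research in Applied Artificial Intelligence, LNCS 7345, pp. 774–783 (2012)
15. Yazidi, A., Granmo, O.-C., Oommen, B.J., Goodwin, M.: A novel strategy for solving the stochastic point location problem using a hierarchical searching scheme. IEEE Trans. Cybern. 44 (2014)
16. Zhang, J., Wang, Y., Wang, C., Zhou, M.: Symmetrical hierarchical stochastic searching on the line in informative and deceptive environments. IEEE Trans. Cybern. 47 (2017)
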